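\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{paralist}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\TI}{\mathrm{TI}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\db}{\,\mathrm{d}b}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Cooperative Inference in General Models, and Its Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
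\maketitle

\begin{abstract}
A teacher and a learner who reason about each other can communicate without error even when the data are ambiguous. For a square likelihood matrix with uniform priors and a positive diagonal, Yang et al.\ showed that this happens exactly when the matrix can be permuted to triangular form. We remove all three assumptions, and finiteness as well. For any countable concept space, any measurable data space and any priors, we prove that cooperative inference converges, and that it is optimal if and only if the model has a monotone triangular code. This ties optimality to the Preference-Based Teaching Dimension. For finite models we also find the exact rate. The error of an optimal model after $k$ rounds is $(2V+o(1))/k$, where $V$ is the least variance of a ranking of the concepts. The same analysis gives the exact $1/k$ term of the marginals in Sinkhorn's algorithm for every zero pattern and all target marginals. That term was previously known for two blocks.
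\end{abstract}

\section{INTRODUCTION}

People choose examples with their audience in mind, and audiences interpret examples knowing that they were chosen. Models of this mutual reasoning are used in the study of pedagogy \citep{Shafto2014} and language \citep{Frank2012}, and related ideas underlie machine teaching \citep{Zhu2015}. \citet{Yang2018} measured the success of such reasoning by a Cooperative Index and proved a representation theorem. If the shared likelihood is a square matrix with a positive diagonal and both priors are uniform, then the index equals one exactly when that diagonal is unique, or equivalently when the matrix is a permutation of a triangular matrix. Most learning problems fall outside these hypotheses. They have more data sets than concepts, unequal priors, and often infinite spaces. Moreover, the index describes a limit, whereas agents can reason for only finitely many rounds.

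We address both limitations. First, we prove convergence (Theorem~\ref{thm:conv}) and a representation theorem (Theorem~\ref{thm:rep}) for countable concept spaces, arbitrary data spaces and arbitrary priors. The only hypothesis is that the first round of reasoning is defined. Second, for finite models we determine the exact asymptotic rate (Theorem~\ref{thm:rate}). For finite models cooperative inference is Sinkhorn's algorithm. The best general rate known for that algorithm is $O(1/k)$, when the target marginals are feasible \citep{Wang2026b}, and the leading coefficient is known for matrices with two blocks \citep{Holmes2027}. We obtain the coefficient for any number and arrangement of blocks, whether or not the marginals are feasible.

Section~\ref{sec:TI} defines the Transmission Index for general models. Section~\ref{sec:TD} introduces monotone triangular codes and relates them to a teaching dimension. Section~\ref{sec:coop} shows that these codes characterize optimal cooperative inference, and Section~\ref{sec:rate} gives the rate. Section~\ref{sec:related} compares our results and methods with earlier ones, and Section~\ref{sec:discussion} considers their implications. The two longer proofs are given in full in the Supplementary Material.

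\section{THE TRANSMISSION INDEX}\label{sec:TI}

We begin by stating the framework of \citet{Yang2018} in a form that allows infinite spaces and unequal priors.

\begin{definition}\label{def:model}
A \textit{model} consists of
\begin{compactitem}
\item a finite or countable \textit{concept space} $\cH$, with a prior $a$ such that $a_h>0$ and $\sum_h a_h=1$;
\item a measurable \textit{data space} $\cD$, with a prior probability measure $b$;
\item a \textit{shared likelihood} $M:\cD\times\cH\to[0,\infty)$, measurable in its first argument.
\end{compactitem}
The concepts \textit{consistent} with $d$ are those in $N(d)=\{h:M(d,h)>0\}$. We call the map $N$ the \textit{zero pattern}. We require that $0<\sum_h a_hM(d,h)<\infty$ for almost every $d$, and that every concept be consistent with a set of data of positive measure.
\end{definition}

For a finite matrix with positive priors, these requirements say that no row or column is zero. All statements about data, including uniqueness statements, are understood up to $b$-null sets.

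\begin{definition}
A \textit{learner} is a measurable function $L\ge0$ on $\cD\times\cH$ with $\sum_hL(d,h)=1$. A \textit{teacher} is a measurable function $T\ge0$ with $\int T(d,h)\db=1$ for every $h$. Their \textit{Transmission Index} is
\[
\TI(L,T)=\sum_{h}a_h\int L(d,h)\,T(d,h)\db .
\]
\end{definition}

This is the probability that a concept drawn from $a$ is recovered correctly. Note that $T$ is a density, so on a finite data space the teacher selects $d$ with probability $b_dT(d,h)$. When $a$ is uniform, $\TI$ is the index of \citet{Yang2018}. For any finite $\cH$, our index equals one exactly when their unweighted average does.

\begin{definition}
The \textit{load} of $h$ under a learner $L$ is $r_h(L)=a_h^{-1}\int L(d,h)\db$. If all loads are positive, the teacher who \textit{responds} to $L$ is
\[
T_L(d,h)=\frac{L(d,h)}{a_h\,r_h(L)}.
\]
A learner is \textit{deterministic} if it takes only the values $0$ and $1$. For $U\subseteq\cH$ we write $L(d,U)=\sum_{h\in U}L(d,h)$.
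\end{definition}

\begin{proposition}\label{prop:TI}
If $L$ has positive loads, then
\begin{equation}\label{eq:error}
1-\TI(L,T_L)=\sum_h\frac1{r_h(L)}\int L(d,h)\bigl(1-L(d,h)\bigr)\db .
\end{equation}
In particular, $\TI(L,T_L)=1$ if and only if $L$ is deterministic.
\end{proposition}

\begin{proof}
Subtract $\TI(L,T_L)=\sum_h r_h^{-1}\int L(d,h)^2\db$ from $1=\sum_h r_h^{-1}\int L(d,h)\db$.
\end{proof}

The next notion comes from load balancing \citep{Hajek1990}. It will take the place of positive diagonals. It depends only on the priors and the zero pattern.

\begin{definition}[Balanced learner]
A learner $L$ is \textit{balanced} if $L(d,h)>0$ implies that $h\in N(d)$ and that $r_h(L)\le r_g(L)$ for every $g\in N(d)$.
\end{definition}

\begin{proposition}\label{prop:loads}
All balanced learners of a model have the same loads.
\end{proposition}

\begin{proof}
Let $L,L'$ be balanced, with loads $r,r'$, and put $U=\{h:r_h<r'_h\}$. Suppose that $L'(d,h)>0$ for some $h\in U$ and $L(d,g)>0$ for some $g\notin U$. Then $r'_h\le r'_g\le r_g\le r_h<r'_h$, which is impossible. So $L'(d,U)>0$ forces $L(d,U)=1$, and hence $L'(d,U)\le L(d,U)$. Integrating gives $\sum_{h\in U}a_hr'_h\le\sum_{h\in U}a_hr_h$, so $U$ is empty. Now exchange $L$ and $L'$.
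\end{proof}

\section{CONNECTION TO PREFERENCE-BASED TEACHING DIMENSION}\label{sec:TD}

An upper-triangular matrix suggests a decoding rule: assign each datum to the first concept consistent with it. This rule makes sense for spaces of any size.

\begin{definition}[Monotone triangular code]\label{def:code}
A \textit{triangular code} is a linear order $\preceq$ on $\cH$ together with a measurable map $f:\cD\to\cH$ such that $f(d)$ is the least element of $N(d)$ for almost every $d$. The code is \textit{monotone} if
\[
h\preceq g\quad\Longrightarrow\quad \frac{b(f^{-1}(h))}{a_h}\le\frac{b(f^{-1}(g))}{a_g}.
\]
\end{definition}

These ratios are the loads of the learner $L_f(d,h)=\one\{f(d)=h\}$. Thus $L_f$ is balanced whenever the code is monotone. Its loads are then positive, because every $g$ is consistent with a positive-measure subset of some $f^{-1}(h)$, and such an $h$ satisfies $h\preceq g$.

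\begin{example}\label{ex:square}
Let $M$ be a square matrix with a positive diagonal, and let both priors be uniform. The permutation matrix of that diagonal is a learner with all loads equal to one, so it is balanced. By Proposition~\ref{prop:loads}, the balanced learners are the doubly stochastic matrices that vanish wherever $M$ does. By Birkhoff's theorem, there is only one of these exactly when $M$ has only one positive diagonal. A monotone triangular code must also have all loads equal to one, so its map $f$ is a bijection. Such a code therefore exists exactly when $M$ is a permutation of a triangular matrix.
\end{example}

Orders on concepts also appear in the theory of deterministic teaching.

\begin{definition}[\citealp{Gao2017}]
Let $\cH$ be a class of binary functions. Its \textit{Preference-Based Teaching Dimension} $\PBTD(\cH)$ is the least $s$ for which some strict partial order of preference on $\cH$ has the following property. Every $h$ is consistent with a labeled sample $d_h$ of size at most $s$, and $h$ is preferred to every other concept consistent with $d_h$.
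\end{definition}

\begin{proposition}\label{prop:PBTD}
Let $\cH$ be a countable class of binary functions on a countable domain, with any positive prior $a$. Let $\cD$ consist of the labeled samples of size at most $s$, and let $M$ be the indicator of consistency. Then $\PBTD(\cH)\le s$ if and only if some prior $b$ on $\cD$ yields a model with a monotone triangular code.
\end{proposition}

\begin{proof}
Given such a code, its loads are positive. So for each $h$ we can choose $d_h\in f^{-1}(h)$ with $b(\{d_h\})>0$, and we prefer earlier concepts to later ones. Conversely, extend a preference order to a linear order that lists preferred concepts first. The samples $d_h$ are distinct. Setting $b(\{d_h\})=a_h$ and $f(d_h)=h$ gives a triangular code whose loads all equal one.
\end{proof}

\section{OPTIMAL COOPERATIVE INFERENCE}\label{sec:coop}

In cooperative inference the learner applies Bayes' rule to the teacher's choices, and the teacher responds to the learner \citep{Shafto2014,Yang2018}. We first show that this recursion always has a limit, and then determine when the limit is free of error.

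\begin{definition}[Cooperative inference]
Set $T^0=M$ and, for $k\ge1$,
\begin{equation}\label{eq:iter}
L^k(d,h)=\frac{a_hT^{k-1}(d,h)}{\sum_ga_gT^{k-1}(d,g)},\qquad T^k=T_{L^k}.
\end{equation}
We write $r^k_h=r_h(L^k)$ and $\TI_k=\TI(L^k,T^k)$.
\end{definition}

The first round is defined by Definition~\ref{def:model}. In later rounds the denominator in \eqref{eq:iter} has integral one, so it is finite almost everywhere. Induction shows that every round is defined, and that
\begin{equation}\label{eq:scaled}
L^k(d,h)=\frac{M(d,h)\,v^k_h}{\sum_gM(d,g)\,v^k_g},\qquad v^k_h=a_h\prod_{l<k}\frac1{r^l_h}.
\end{equation}
In particular,
\begin{equation}\label{eq:ratio}
\frac{L^k(d,g)}{L^k(d,h)}=\frac{M(d,g)}{M(d,h)}\cdot\frac{v^k_g}{v^k_h}\qquad\text{for }g,h\in N(d).
\end{equation}
On finite spaces, the matrices $b_dL^k(d,h)$ and $a_hb_dT^k(d,h)$ are the iterates of the algorithm of \citet{Sinkhorn1967} with target row sums $b$ and column sums $a$. We do not assume that any matrix supported on the positive entries of $M$ has these marginals.

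\begin{theorem}[Convergence]\label{thm:conv}
Every model has a balanced learner $L^\infty$, with positive loads $\rho_h$, such that
\[
\sum_h\int|L^k-L^\infty|\db\to0,\qquad \sum_ha_h\int|T^k-T^\infty|\db\to0,\qquad \TI_k\to\TI(L^\infty,T^\infty),
\]
where $T^\infty=T_{L^\infty}$. Moreover, every balanced learner vanishes wherever $L^\infty$ does.
\end{theorem}

\begin{proof}[Outline of proof]
The complete proof is in Section~\ref{sup:conv}. Pass a concept along a chain in which, at step $k$, the teacher $T^k$ encodes it and the learner $L^{k+1}$ decodes it. The load of the current concept is a reverse martingale, and this forces the loads to converge. An inequality that does not involve $M$ then shows that the learners form a Cauchy sequence. The properties of the limit follow from \eqref{eq:ratio}.
\end{proof}

\begin{definition}[Cooperative Index]
The \textit{Cooperative Index} of a model is $\CI=\TI(L^\infty,T^\infty)$.
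\end{definition}

\begin{theorem}[Representation theorem for general models]\label{thm:rep}
For every model the following are equivalent:
\begin{enumerate}[(a)]
\item $\CI=1$;
\item there is exactly one balanced learner, and it is deterministic;
\item the model has a monotone triangular code $(\preceq,f)$.
\end{enumerate}
When they hold, $L^\infty=L_f$.
\end{theorem}

\begin{proof}
$(b)\Rightarrow(a)$. The learner $L^\infty$ is balanced, hence deterministic. Apply Proposition~\ref{prop:TI}.

$(a)\Rightarrow(c)$. By Proposition~\ref{prop:TI}, $L^\infty=L_f$ for a measurable $f$ with $f(d)\in N(d)$. For $g\ne h$, write $h\to g$ if the set $\{d:f(d)=h,\ g\in N(d)\}$ has positive measure. Fix a subsequence along which $L^k\to L_f$ almost everywhere. By \eqref{eq:ratio}, $h\to g$ implies that $v^k_g/v^k_h\to0$ along this subsequence. The product of these ratios around a cycle would be one, so the relation $\to$ has no cycle. It is therefore contained in a linear order $\preceq_0$.

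Let $\preceq$ order the concepts by increasing $\rho_h$, with ties broken by $\preceq_0$. Since $L_f$ is balanced, $h\to g$ implies $\rho_h\le\rho_g$, and hence $h\prec g$. The pairs with $h\not\to g$ account for only countably many null sets. Thus $f(d)$ is the least element of $N(d)$ almost everywhere. The code is monotone by construction.

$(c)\Rightarrow(b)$. We know that $L_f$ is balanced. Let $L$ be any balanced learner, and let $U$ be an initial segment of $\preceq$. If $f(d)\notin U$, then $N(d)$ is disjoint from $U$. Hence $L(d,U)\le L_f(d,U)$. The two sides have the same integral by Proposition~\ref{prop:loads}, so they agree almost everywhere. Taking $U=\{g:g\preceq h\}$ and $U=\{g:g\prec h\}$ and subtracting gives $L(d,h)=L_f(d,h)$. This applies in particular to $L=L^\infty$.
\end{proof}

\begin{remark}
By Example~\ref{ex:square}, statements (a)--(c) reduce to the three statements of \citet{Yang2018} under their hypotheses. By Proposition~\ref{prop:PBTD}, $\PBTD(\cH)$ is the smallest bound on sample size under which some data prior makes cooperative inference optimal.
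\end{remark}

The following examples show that neither triangular form nor a count of diagonals suffices in general.

\begin{example}
Take uniform priors and
\[
M_1=\begin{pmatrix}1&1\\0&1\\0&1\end{pmatrix},\qquad M_2=\begin{pmatrix}1&1\\1&1\\0&1\end{pmatrix}.
\]
Each matrix has one triangular code with positive loads. The loads are $(\frac23,\frac43)$ for $M_1$ and $(\frac43,\frac23)$ for $M_2$, so only $M_1$ is optimal. Likewise, the triangular matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ with positive priors is optimal exactly when $a_1\ge b_1$.

For a continuous example, let $b$ be uniform on $[0,1]$. Let concept $j\in\{1,\dots,n\}$ be the uniform distribution on $[0,t_j]$, where $0=t_0<t_1<\dots<t_n=1$. Only the natural order gives positive loads. So $\CI=1$ exactly when $(t_j-t_{j-1})/a_j$ is nondecreasing in $j$.
\end{example}

\begin{example}
Let $\cH=\cD=\mathbb Q$, let $a=b$, and let $M(d,h)=\one\{d\le h\}$. The usual order and the identity map form a monotone triangular code, so $\CI=1$. Yet every datum is consistent with infinitely many concepts, and each shift $d\mapsto d+q$ with rational $q\ge0$ gives a different positive diagonal.
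\end{example}

\begin{remark}
On infinite spaces the priors cannot be replaced by counting measure. Index rows and columns by the vertices of the infinite rooted binary tree, and put $p_n=(1+2^{-n})/3$. In the row of a vertex of depth $n$, place $p_n$ on the diagonal and $(1-p_n)/2$ in the column of each child. This matrix $M$ is upper triangular in breadth-first order. Induction from the root shows that its positive diagonal is unique. However, all its row sums are $1$ and all its column sums are $2/3$. Plain row and column normalization therefore returns the learner $M$ in every round, and no concept is recovered with probability above $2/3$.
\end{remark}

\section{THE RATE OF COOPERATIVE INFERENCE}\label{sec:rate}

We now ask how many rounds the agents need. Throughout this section we assume that
\begin{equation}\label{eq:R}
\cH\text{ is finite, and for some }\Lambda<\infty,\quad M(d,g)\le\Lambda M(d,h)\ \text{ whenever }g,h\in N(d).\tag{R}
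\end{equation}
Every finite model satisfies \eqref{eq:R}. We do not assume that $\CI=1$.

\begin{definition}[Blocks and rankings]\label{def:rank}
Let $S(d)=\{h:L^\infty(d,h)>0\}$. Join two concepts if both belong to $S(d)$ on a set of positive measure, and call the connected components \textit{blocks}. Let $B(d)$ be the block that contains $S(d)$. Since $L^\infty$ is balanced, $\rho$ takes a single value $\rho_B$ on each block $B$.

A pair $(B,B')$ of distinct blocks is an \textit{arc} if, on a set of positive measure, $B(d)=B$ and $N(d)$ meets $B'$. In that case $\rho_B\le\rho_{B'}$, and the arc is \textit{tied} if equality holds. A \textit{ranking} is a vector $w\in\mathbb R^{\cH}$ that is constant on blocks and satisfies $w_{B'}\ge w_B+1$ for every tied arc $(B,B')$. Put
\[
V=\min\Bigl\{\sum_ha_hw_h^2:\ w\text{ is a ranking}\Bigr\},
\]
and let $w^*$ be the minimizer.
\end{definition}

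We show in Section~\ref{sup:rate} that the arcs form no cycle. So rankings exist, and $w^*$ is unique by strict convexity. Adding a constant to a ranking gives a ranking, so $V$ is the least variance of a ranking under $a$. It is zero exactly when no arc is tied. By Proposition~\ref{prop:loads} and the last assertion of Theorem~\ref{thm:conv}, all these objects depend only on the priors and the zero pattern. When $\CI=1$, the blocks are single concepts and the arcs can be read from the code.

We write $\log_j$ for the $j$-fold iterated logarithm.

\begin{theorem}[Exact rate]\label{thm:rate}
Under \eqref{eq:R} the following hold as $k\to\infty$.
\begin{enumerate}[(i)]
\item If $\CI=1$, then
\[
1-\TI_k=\frac{2V+o(1)}{k}.
\]
\item For every concept $h$,
\[
r^k_h=\rho_h\Bigl(1+\frac{w^*_h+o(1)}{k}\Bigr).
\]
\item The probability that $T^k$ uses a pair $(d,h)$ that $T^\infty$ never uses is
\[
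\sum_ha_h\int_{\{d:\,h\notin S(d)\}}T^k(d,h)\db=\frac{V+o(1)}{k}.
\]
\item There are vectors $w^1=w^*,w^2,\dots,w^J$, constant on blocks and depending only on the priors and the zero pattern, such that
\[
-\log v^k_h=k\log\rho_h+\sum_{j=1}^Jw^j_h\log_jk+O(1).
\]
\end{enumerate}
If $V=0$, then $L^k\to L^\infty$ at least geometrically, uniformly in $d$.
\end{theorem}

\begin{proof}[Outline of proof]
The complete proof is in Sections~\ref{sup:lemma} and~\ref{sup:rate}. Split the logarithmic weights into their block averages and the deviations from those averages. The deviations contract, and so they are controlled by the mass that crosses tied arcs. The averages perform gradient descent on a sum of exponentials, with an error quadratic in that mass. Such a descent escapes to infinity in the direction $w^*$, at a speed that can be computed.
\end{proof}

By \eqref{eq:ratio}, part (iv) determines every entry of $L^k$ up to a bounded factor. For Sinkhorn's algorithm with feasible marginals we have $\rho\equiv1$, and part (ii) says that the $\ell_1$ error of the column sums is $(\sum_ha_h|w^*_h|+o(1))/k$. In the setting of the original representation theorem, part (i) identifies the slowest models.

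\begin{corollary}\label{cor:tri}
Let $M$ be an $n\times n$ upper-triangular matrix with positive main diagonal, and let the priors be uniform. Then
\[
\lim_{k\to\infty}k\,(1-\TI_k)\le\frac{n^2-1}{6},
\]
with equality if and only if $M_{j,j+1}>0$ for every $j<n$.
\end{corollary}

\begin{proof}
All loads equal one, so the tied arcs are the pairs $i<j$ with $M_{i,j}>0$. The variance of $w$ is $n^{-2}\sum_{i<j}(w_j-w_i)^2$. The ranking $w_j=j$ has variance $(n^2-1)/12$. If the superdiagonal is positive, then every ranking satisfies $w_j-w_i\ge j-i$ for $i<j$, so this variance is least. If $M_{j,j+1}=0$, then lowering $w_{j+1},\dots,w_n$ by one gives a ranking with smaller variance.
\end{proof}

\begin{example}
For $M=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ with uniform priors, $w^*=(-\frac12,\frac12)$ and $2V=\frac12$. This agrees with the explicit iterates in \citet{Yang2018}, which give $1-\TI_k=\frac1{4k}+\frac1{4k+2}$.

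Iterated logarithms occur already for $n=4$. Take uniform priors and a matrix whose positive entries are the main diagonal and the entries $(1,2)$, $(3,4)$ and $(1,4)$. The recursion in Section~\ref{sup:lemma} gives $w^1=\frac12(-1,1,-1,1)$ and $w^2=\frac12(-1,-1,1,1)$, and then stops. So $L^k(1,2)$ and $L^k(3,4)$ have order $1/k$, while $L^k(1,4)$ has order $1/(k\log k)$.
\end{example}

\begin{example}
For continuous data, the bound in \eqref{eq:R} cannot simply be dropped. Take two equally likely concepts. Let $b$ spread half its mass uniformly on $(0,1)$, where $M(d,1)=d^2$ and $M(d,2)=1$. Put the other half on one datum that is consistent only with concept $2$. Then $\CI=1$ and $w^*_2=\frac12$. With $\sigma_k^2=v^k_2/v^k_1\to0$, we have
\[
r^k_2-1=1-r^k_1=\sigma_k\arctan(1/\sigma_k),\qquad \sigma_{k+1}^2=\sigma_k^2\,r^k_1/r^k_2 .
\]
Thus $1/\sigma_{k+1}-1/\sigma_k\to\pi/2$, and $k(r^k_2-1)$ tends to $1$ instead of $\frac12$.
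\end{example}

\section{RELATED WORK}\label{sec:related}

The closest successor to \citet{Yang2018} is \citet{Wang2019}. It proves convergence for finite rectangular matrices with uniform priors, and gives stability results and lower bounds on $\CI$ for square matrices. \citet{Wang2020} recast cooperative communication as entropic optimal transport. For finite matrices with arbitrary marginals, the limits of Sinkhorn's algorithm are well understood \citep{Gietl2013,Aas2014,Brossard2018,Baradat2024,Hayashi2024}. The finite case of Theorem~\ref{thm:conv} belongs to that literature, and the finite case of Theorem~\ref{thm:rep} can be derived from its description of the limits. On infinite spaces, the convergence theorems we know of concern feasible marginals and impose entropy or integrability conditions \citep{Ruschendorf1995,Nutz2023}. They allow both spaces to be continuous. Theorem~\ref{thm:conv} requires one space to be countable, but needs none of those conditions.

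The proof of Theorem~\ref{thm:conv} borrows two ideas. \citet{Brossard2018} analyze the finite iteration through products of stochastic matrices. The use of martingales for inhomogeneous Markov chains goes back to \citet{Blackwell1945}.

As for rates, convergence is geometric when an exact scaling exists \citep{Soules1991}, and \citet{He2026} gives global bounds in that case. When the marginals are feasible but some entries must vanish, \citet{Qu2025} proved an $\Omega(1/k)$ lower bound on the marginal error. \citet{Wang2026a,Wang2026b} proved upper bounds of order $(\log k)/k$ and then $1/k$. Those upper bounds hold from an explicit round onward, whereas Theorem~\ref{thm:rate} is asymptotic. Their constants depend on the entries of $M$, and Theorem~\ref{thm:rate} shows that the true coefficient does not.

\citet{Holmes2027} found the exact coefficient for two blocks with matching masses, together with a second-order term that we do not compute. He also treats Tyler's iteration, which we do not consider, and he leaves the several-block case as a conjecture. For two blocks of masses $p$ and $1-p$, Theorem~\ref{thm:rate}(ii) gives the marginal error $2p(1-p)/k$, in agreement with his result. His proof, like ours, separates the variables within blocks from those between blocks.

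The minimization that defines $w^*$ has appeared before. \citet{Haiden2023} call its solution the weight grading of a directed acyclic graph, and they derive iterated logarithms for the associated continuous-time flow. \citet{Soudry2018} obtain expansions of the same kind for gradient descent on separable data. Lemma~\ref{lem:descent} is a version of these results that tolerates errors, and its last step follows the method of approximate solutions used by Haiden et al. Our contribution here is to reduce the Sinkhorn iteration to that lemma for every zero pattern and all marginals, and to extract the exact constants.

\section{DISCUSSION}\label{sec:discussion}

Optimal cooperative inference places one constraint on the likelihood and another on the priors. The zero pattern must allow each datum to be decoded as its first consistent concept. The priors must give later concepts at least as much data, per unit of prior probability, as earlier ones. The second constraint holds automatically for square triangular matrices with uniform priors, which is why it is absent from the original theorem.

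Optimal finite models can still differ greatly in speed. If the load increases strictly along every arc, the error decays geometrically. If some arc is tied, an error of $\varepsilon$ requires asymptotically $2V/\varepsilon$ rounds. With uniform priors every arc of a square triangular matrix is tied, so the models of the original theorem are in the slow regime unless they are already unambiguous. A designer can avoid this by making $a$ strictly decreasing along the triangular order, which keeps $\CI=1$ and removes every tie.

Our results leave open the case of uncountable concept spaces, where the index itself must be redefined, and the rate when \eqref{eq:R} fails.

\newpage

\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sup:conv}

\begin{proof}
\textbf{Step 1: The loads converge.}
Put $s^k(d)=\sum_ha_hT^k(d,h)$, so that $\int s^k\db=1$. The iteration reads
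\begin{equation}\label{eq:joint}
a_hT^k(d,h)=\frac{L^k(d,h)}{r^k_h}=s^k(d)\,L^{k+1}(d,h).
\end{equation}
Define a Markov kernel on $\cH$ by $K_k(h,g)=\int T^k(d,h)L^{k+1}(d,g)\db$. By \eqref{eq:joint},
\[
a_hK_k(h,g)=\int L^{k+1}(d,h)\,L^{k+1}(d,g)\,s^k(d)\db ,
\]
which is symmetric in $h$ and $g$. Under the probability measure $s^k\,\mathrm{d}b$, the function $L^{k+1}(\cdot,h)$ has mean $a_h$. Jensen's inequality therefore gives
\begin{equation}\label{eq:lazy}
a_hK_k(h,h)\ge a_h^2 .
\end{equation}
Equation \eqref{eq:joint} also gives $\sum_gL^{k+1}(d,g)\,r^k_g=1/s^k(d)$, and so
\begin{equation}\label{eq:average}
\sum_gK_k(h,g)\,r^k_g=\int\frac{T^k(d,h)}{s^k(d)}\db=r^{k+1}_h .
\end{equation}

Let $H_1,H_2,\dots$ be the Markov chain with initial law $a$ and transition kernels $K_1,K_2,\dots$. By the symmetry above, every $H_k$ has law $a$, and $\mathbb P(H_k=g\mid H_{k+1}=h)=K_k(h,g)$. Put $X_k=r^k_{H_k}$, a positive random variable with mean one. By \eqref{eq:average} and the Markov property,
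\[
\mathbb E[X_k\mid H_{k+1},H_{k+2},\dots]=X_{k+1}.
\]
By the reverse martingale convergence theorem, $X_k$ converges in $L^1$ to a variable $X$, the conditional expectation of $X_1$ given the tail $\sigma$-field. Since $X_1>0$, we have $X>0$ almost surely.

Fix $h$. The sequence $r^k_h$ lies in $[0,1/a_h]$. By \eqref{eq:lazy}, the event $H_k=H_{k+1}=h$ has probability at least $a_h^2$, so
\[
a_h^2\,|r^{k+1}_h-r^k_h|\le\mathbb E|X_{k+1}-X_k|\to0 .
\]
The limit points of $r^k_h$ therefore form an interval. Let $t$ be one of them, and let $\varepsilon>0$. For infinitely many $k$ we have $|r^k_h-t|\le\varepsilon$, and for these $k$,
\[
\mathbb P(|X-t|\le2\varepsilon)\ge a_h-\mathbb P(|X_k-X|>\varepsilon).
\]
Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\mathbb P(X=t)\ge a_h$. Only finitely many $t$ have this property, and all of them are positive. Hence the interval is a single point $\rho_h>0$.

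Put $c^k_h=a_hr^k_h$. For a finite set $F\subseteq\cH$ we have $c^k(\cH\setminus F)=\mathbb E[X_k\one\{H_k\notin F\}]$. The $X_k$ are uniformly integrable, and $\mathbb P(H_k\notin F)=a(\cH\setminus F)$. Thus
\begin{equation}\label{eq:tight}
\sup_kc^k(\cH\setminus F)\to0\quad\text{as }F\uparrow\cH .
\end{equation}
It follows that $c^k$ converges in $\ell_1$ to $(a_h\rho_h)_h$.

\medskip
\textbf{Step 2: The learners and teachers converge.}
Let $L$ and $L'$ be any two iterates, with weights $v,v'$ as in \eqref{eq:scaled} and masses $c,c'$. Put $\theta_h=v'_h/v_h$ and
\[
\Delta_{gh}(d)=L'(d,g)L(d,h)-L(d,g)L'(d,h).
\]
By \eqref{eq:scaled}, $\Delta_{gh}(d)$ is a nonnegative multiple of $\theta_g-\theta_h$. Suppose that $\theta_g>\theta_h$, and let $U=\{g':\theta_{g'}>\theta_h\}$. Then
\[
0\le\Delta_{gh}(d)\le\sum_{g'\in U,\ h'\notin U}\Delta_{g'h'}(d)=L'(d,U)-L(d,U).
\]
Integrating and using antisymmetry, we get $\int|\Delta_{gh}|\db\le\|c-c'\|_1$ for all $g$ and $h$.

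Now $L'(d,g)-L(d,g)=\sum_h\Delta_{gh}(d)$. Apply the bound just proved to the pairs in $F\times F$. For the remaining pairs, bound $|\Delta_{gh}|$ by the sum of its two terms. This gives
\[
\sum_g\int|L'(d,g)-L(d,g)|\db\le|F|^2\,\|c-c'\|_1+2c(\cH\setminus F)+2c'(\cH\setminus F).
\]
By \eqref{eq:tight} and the convergence of $c^k$, the sequence $L^k$ is Cauchy in $L^1$. Its limit $L^\infty$ is a learner with loads $\rho$ that vanishes wherever $M$ does.

For each $h$ we have $\rho_h>0$. Hence $T^k(\cdot,h)\to T^\infty(\cdot,h)$ in $L^1(b)$, and $\int L^kT^k\db=(c^k_h)^{-1}\int(L^k)^2\db$ converges to $\int L^\infty T^\infty\db$. Dominated convergence in $h$ gives the other two limits in the theorem.

\medskip
\textbf{Step 3: The limit is balanced.}
If $\rho_g>\rho_h$, then $v^k_g/v^k_h\to0$ by \eqref{eq:scaled}. By \eqref{eq:ratio}, $L^k(d,g)\to0$ whenever $h\in N(d)$. So $L^\infty(d,g)>0$ implies that $\rho_g\le\rho_h$ for all $h\in N(d)$.

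\medskip
\textbf{Step 4: The limit has the largest support.}
Fix a concept $g$ and a balanced learner $L$. Choose a subsequence along which $L^k\to L^\infty$ almost everywhere and $v^k_g/v^k_h$ converges in $[0,\infty]$ for every $h$. Let $U$ be the set of $h$ for which this limit is zero, so that $g\notin U$. Let $D_U=\{d:N(d)\cap U\ne\emptyset\}$.

If $h\in U$ and $g'\notin U$, then $v^k_{g'}/v^k_h\to0$ along the subsequence. By \eqref{eq:ratio}, $L^\infty(d,U)=\one\{d\in D_U\}$. We also have $L(d,U)\le\one\{d\in D_U\}$. By Proposition~\ref{prop:loads}, $L(d,U)$ and $L^\infty(d,U)$ have the same integral. Hence $L(d,U)=1$, and so $L(d,g)=0$, almost everywhere on $D_U$.

Finally, suppose that $L^\infty(d,g)=0$. If $g\notin N(d)$, then $L(d,g)=0$ by definition. Otherwise \eqref{eq:ratio} shows that any $h$ with $L^\infty(d,h)>0$ lies in $U$. Then $d\in D_U$, and again $L(d,g)=0$.
\end{proof}

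\subsection{A lemma on gradient descent}\label{sup:lemma}

\begin{lemma}\label{lem:descent}
Let $(n_e)_{e\in E}$ be a nonempty finite family of vectors in a Euclidean space. Suppose that the set $\{w:\ip{n_e}{w}\ge1\text{ for all }e\}$ is nonempty. Let $w^*$ be its element of least norm, and put $V=\|w^*\|^2$. Given numbers $m_e>0$, put
\[
G(z)=\sum_{e\in E}m_e\exp(-\ip{n_e}{z}).
\]
Suppose that a sequence $z^k$ satisfies $G_k:=G(z^k)\to0$ and
\[
z^{k+1}=z^k-\nabla G(z^k)+O(G_k^2).
\]
Then $kG_k\to V$ and $-k\nabla G(z^k)\to w^*$. Moreover, $z^k=\sum_{j=1}^Jw^j\log_jk+O(1)$, where $w^1=w^*$ and all the $w^j$ depend only on the family $(n_e)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The order of $G_k$.}
The function $\psi=\log G$ is convex, and its derivatives of orders one, two and three are bounded. The vector $u_k=-\nabla\psi(z^k)$ is a convex combination of the $n_e$. Hence
\begin{equation}\label{eq:margin}
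\ip{u_k}{w^*}\ge1\qquad\text{and}\qquad\|u_k\|^2\ge1/V .
\end{equation}
Since $z^{k+1}-z^k=G_ku_k+O(G_k^2)$, Taylor's formula gives
\begin{align}
\log G_{k+1}&=\log G_k-G_k\|u_k\|^2+O(G_k^2),\label{eq:logG}\\
u_{k+1}&=u_k-G_k\nabla^2\psi(z^k)\,u_k+O(G_k^2).\label{eq:u}
\end{align}
Exponentiating \eqref{eq:logG} yields
\begin{equation}\label{eq:recip}
1/G_{k+1}-1/G_k=\|u_k\|^2+O(G_k).
\end{equation}
By \eqref{eq:margin} and the boundedness of $u_k$, we get $G_k=\Theta(1/k)$. In particular $\sum_kG_k^2<\infty$, while $\tau_k:=\sum_{l<k}G_l\to\infty$.

\medskip
\textbf{Step 2: The constants.}
Since $\nabla^2\psi$ is positive semidefinite, \eqref{eq:u} gives $\|u_{k+1}\|^2\le\|u_k\|^2+O(G_k^2)$. The errors are summable, so $\|u_k\|$ has a limit $\nu$. By \eqref{eq:margin}, $\nu^2\ge1/V$. Summing the increments of $\log G_k$ and of $z^k$ gives
\[
-\log G_k=(\nu^2+o(1))\,\tau_k,\qquad\|z^k\|\le(\nu+o(1))\,\tau_k .
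\]
Let $\mu_k=\min_e\ip{n_e}{z^k}$. Then $\mu_k=-\log G_k+O(1)$, which is eventually positive. The vector $z^k/\mu_k$ then satisfies all the constraints, so $\sqrt V\le\|z^k\|/\mu_k\le1/\nu+o(1)$. Therefore $\nu^2=1/V$, and \eqref{eq:recip} gives $kG_k\to V$. By \eqref{eq:margin},
\[
\|Vu_k-w^*\|^2\le V^2\|u_k\|^2-V\to0 .
\]
Hence $-k\nabla G(z^k)=kG_ku_k\to w^*$.

\medskip
\textbf{Step 3: Passing to continuous time.}
Call a continuous, piecewise smooth curve $\zeta$, defined for large $t$, an \textit{approximate trajectory} if its defect $\|\zeta'+\nabla G(\zeta)\|$ is integrable. Since $G$ is convex, the distance between two such curves grows no faster than the sum of their defects. So it remains bounded. The linear interpolation of $z^k$ has defect $O(t^{-2})$, and is therefore an approximate trajectory. It thus suffices to construct one approximate trajectory of the form $\sum_jw^j\log_jt+O(1)$. Every approximate trajectory, and every exact solution of $\zeta'=-\nabla G(\zeta)$, then has the same form.

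We need one fact about exact solutions. They exist for all positive time, because $G$ decreases along them and $\|\nabla G\|=O(G)$. They satisfy $(1/G)'=\|\nabla\psi\|^2\ge1/V$, so both $G(\zeta(t))$ and $\zeta'(t)$ are $O(1/t)$.

\medskip
\textbf{Step 4: The iterated logarithms.}
We construct the trajectory by induction on $|E|$. For the empty family we take $G=0$, and exact solutions are constant.

Let $E$ be nonempty, and put $A=\{e:\ip{n_e}{w^*}=1\}$. The optimality conditions for $w^*$ give $w^*=\sum_{e\in A}\lambda_en_e$ with $\lambda_e\ge0$. The set of such vectors $\lambda$ is convex, so we may choose one whose support $E_0$ contains the supports of all the others. Since $w^*\neq0$, the set $E_0$ is nonempty. Let $E_1=A\setminus E_0$. Let $W$ be the span of $\{n_e:e\in E_0\}$, and let $P$ be the orthogonal projection onto $W$.

No convex combination of the vectors $n_e$ with $e\in E_1$ lies in $W$. Otherwise we could add a small multiple of the resulting linear relation to $\lambda$ and enlarge its support. By the separation theorem, the family $((I-P)n_e)_{e\in E_1}$ in $W^\perp$ is either empty or has a nonempty constraint set. It is smaller than the original family and is determined by it. Let $w^2,\dots,w^J$ be the vectors that the induction hypothesis assigns to it.

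Define
\[
\Phi(y)=\sum_{e\in E_0}\bigl(m_e\exp(-\ip{n_e}{y})+\lambda_e\ip{n_e}{y}\bigr),\qquad
\Psi(y)=\sum_{e\in E_1}m_e\exp(-\ip{n_e}{y}).
\]
The function $\Phi$ depends only on $Py$. On $W$ it is coercive and has positive definite Hessian. Let $y^*\in W$ be its minimizer, and let $Q:W\to W$ be its Hessian there. Let $\eta(s)$ be an exact gradient trajectory of $\Psi$ restricted to $y^*+W^\perp$, so that $\eta'=-(I-P)\nabla\Psi(\eta)$. By the induction hypothesis and Step~3,
\[
\eta(s)=\sum_{j\ge2}w^j\log_{j-1}s+O(1),\qquad\Psi(\eta(s))=O(1/s),\qquad\eta'(s)=O(1/s).
\]
Put $\chi(s)=-Q^{-1}P\nabla\Psi(\eta(s))$ and $y=\eta+\chi$. The gradient and Hessian of $\Psi$ are $O(\Psi)$, so $\chi=O(1/s)$ and $\chi'=O(1/s^2)$. Consequently
\begin{align*}
y'&=-(I-P)\nabla\Psi(\eta)+O(s^{-2}),\\
\nabla\Phi(y)&=Q\chi+O(s^{-2})=-P\nabla\Psi(\eta)+O(s^{-2}),\\
\nabla\Psi(y)&=\nabla\Psi(\eta)+O(s^{-2}).
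\end{align*}
The sum of these three quantities is $O(s^{-2})$.

Now set $\zeta(t)=w^*\log t+y(\log t)$, which has the required form. For $e\notin A$ we have $\ip{n_e}{w^*}>1$. Since $y(\log t)=O(\log\log t)$, it follows that $t\exp(-\ip{n_e}{\zeta(t)})=O(t^{-\alpha})$ for some $\alpha>0$. Using $w^*=\sum_{e\in E_0}\lambda_en_e$, we obtain
\[
t\,\bigl(\zeta'+\nabla G(\zeta)\bigr)=\bigl(y'+\nabla\Phi(y)+\nabla\Psi(y)\bigr)\big|_{s=\log t}+O(t^{-\alpha})=O\bigl((\log t)^{-2}\bigr).
\]
The defect of $\zeta$ is $O(1/(t\log^2t))$, which is integrable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sup:rate}

We give $\mathbb R^{\cH}$ the inner product $\ip{x}{x'}=\sum_ha_hx_hx'_h$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks. Functions of vectors are applied entrywise, and all error terms are uniform in $d$. We use the following elementary fact.

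\medskip
\noindent\textbf{Observation.} Let $\alpha_k\ge0$, $\beta_k>0$ and $\gamma\ge 0$. Suppose that $\alpha_{k+1}\le\gamma\alpha_k+O(\beta_k)$ for large $k$, and that $\liminf\beta_{k+1}/\beta_k>\gamma$. Then $\alpha_k=O(\beta_k)$.

Indeed, the ratio $q_k=\alpha_k/\beta_k$ eventually satisfies $q_{k+1}\le\gamma'q_k+C$ with $\gamma'<1$.

\begin{proof}
\textbf{Step 1: Coordinates.}
The pair $(N(d),S(d))$ takes finitely many values. After deleting a null set, we may assume that each value it takes has positive measure. Since $L^k\to L^\infty$ in measure, \eqref{eq:ratio} has two consequences.
\begin{compactitem}
\item If $g,h\in S(d)$, then $v^k_g/v^k_h$ has a positive finite limit. By chaining, this holds for any two concepts in one block.
\item If $h\in S(d)$ and $g\in N(d)\setminus S(d)$, then $v^k_g/v^k_h\to0$.
\end{compactitem}
It follows that $S(d)=N(d)\cap B(d)$. It also follows that $v^k_g/v^k_h\to0$ whenever $(B,B')$ is an arc, $h\in B$ and $g\in B'$. In particular, the arcs form no cycle.

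Put
\[
x^k=-\log v^k-(k-1)\log\rho,\qquad\delta^k=x^{k+1}-x^k=\log(r^k/\rho).
\]
By Theorem~\ref{thm:conv}, $\delta^k\to0$, and hence $x^k=o(k)$. Differences of $x^k$ within a block converge, so $(I-\Pi)x^k$ has a limit $y$. Write
\[
x^k=y+\xi^k+z^k,\qquad z^k=\Pi x^k,\qquad\Pi\xi^k=0,\qquad\xi^k\to0 .
\]
Let
\[
\widetilde M(d,h)=\frac{M(d,h)\exp(-y_h)}{\sum_{g\in S(d)}M(d,g)\exp(-y_g)},
\]
which is bounded by \eqref{eq:R}. If $B(d)=B$, then by \eqref{eq:scaled} $L^k(d,\cdot)$ is the normalization of the weights
\begin{equation}\label{eq:weights}
\widetilde M(d,h)\,\exp(-\xi^k_h)\,\exp\bigl(-(z^k_h-z^k_B)\bigr)\,(\rho_B/\rho_h)^{k-1}.
\end{equation}
For $h\in S(d)$ the last two factors equal one. For $h\in N(d)\setminus S(d)$ their product tends to zero. Hence $\widetilde M(d,h)=L^\infty(d,h)$ for $h\in S(d)$.

For each tied arc $e=(B,B')$, define
\[
n_e=\frac{\one_{B'}}{a(B')}-\frac{\one_B}{a(B)},\qquad
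m_e=\frac1{\rho_B}\int_{\{B(d)=B\}}\sum_{h\in B'}\widetilde M(d,h)\db>0 .
\]
On the range of $\Pi$ we have $\ip{n_e}{z}=z_{B'}-z_B$. So in that space the constraint set of Lemma~\ref{lem:descent} is the set of rankings, and the two definitions of $w^*$ and $V$ agree. Define $G$ and $G_k=G(z^k)$ as in the lemma, with $G=0$ if no arc is tied. Along a tied arc $z^k_{B'}-z^k_B\to\infty$, so $G_k\to0$.

The weights \eqref{eq:weights} that belong to tied arcs are $O(G_k)$. Since $z^k=o(k)$, those that belong to other arcs are $O(\vartheta^k)$ for some $\vartheta\in(0,1)$.

\medskip
\textbf{Step 2: The weights within blocks.}
Put $\varepsilon_k=G_k+\vartheta^k$. Normalizing \eqref{eq:weights} gives
\begin{equation}\label{eq:linear}
L^k(d,h)=L^\infty(d,h)\Bigl(1-\xi^k_h+\sum_gL^\infty(d,g)\,\xi^k_g\Bigr)+O(\|\xi^k\|^2+\varepsilon_k).
\end{equation}
Let $K(h,g)=\int T^\infty(d,h)L^\infty(d,g)\db$. This is a stochastic matrix, and
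\[
a_hK(h,g)=\int\rho_{B(d)}^{-1}\,L^\infty(d,h)\,L^\infty(d,g)\db .
\]
So $K$ is self-adjoint and positive semidefinite, and its irreducible classes are the blocks. Therefore $K\Pi=\Pi K=\Pi$, and the norm of $K$ on $\ker\Pi$ is less than one. Fix $\gamma<1$ larger than this norm.

Integrate \eqref{eq:linear}, divide by $a_h\rho_h$, and take logarithms. This gives
\begin{equation}\label{eq:delta}
\delta^k=(K-I)\xi^k+O(\|\xi^k\|^2+\varepsilon_k).
\end{equation}
Hence $\xi^{k+1}=\xi^k+(I-\Pi)\delta^k=K\xi^k+O(\|\xi^k\|^2+\varepsilon_k)$. Since $\xi^k\to0$, for large $k$ we have
\begin{equation}\label{eq:contract}
\|\xi^{k+1}\|\le\gamma\|\xi^k\|+O(\varepsilon_k).
\end{equation}

Suppose that no arc is tied. Then $\varepsilon_k=\vartheta^k$, and \eqref{eq:contract} shows that $\xi^k$ decays geometrically. By \eqref{eq:linear} and \eqref{eq:delta}, so do $L^k-L^\infty$ and $\delta^k$. In particular $x^k$ converges. This proves the whole theorem when $V=0$, with $J=1$ and $w^1=0$.

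From now on suppose that some arc is tied. Since $z^{k+1}-z^k\to0$, we have $G_{k+1}/G_k\to1$, and hence $\vartheta^k=O(G_k^2)$. Apply the Observation to \eqref{eq:contract}, and then use \eqref{eq:linear} and \eqref{eq:delta}. This yields
\begin{equation}\label{eq:slaved}
\xi^k=O(G_k),\qquad L^k-L^\infty=O(G_k),\qquad\delta^k=O(G_k).
\end{equation}

\medskip
\textbf{Step 3: The loads within blocks.}
By \eqref{eq:joint}, $L^{k+1}(d,\cdot)$ is the normalization of the numbers $L^k(d,h)\exp(-\delta^k_h)\,\rho_{B(d)}/\rho_h$. The factor $\rho_{B(d)}/\rho_h$ equals one except on entries of size $O(\vartheta^k)$. Expanding and using \eqref{eq:slaved}, we get
\[
L^{k+1}(d,h)-L^k(d,h)=L^\infty(d,h)\Bigl(-\delta^k_h+\sum_gL^\infty(d,g)\,\delta^k_g\Bigr)+O(G_k^2).
\]
Integrating and dividing by $a_h\rho_h$ gives $\exp(\delta^{k+1})-\exp(\delta^k)=(K-I)\delta^k+O(G_k^2)$. Thus $\delta^{k+1}=K\delta^k+O(G_k^2)$. Applying $I-\Pi$ and the Observation gives
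\begin{equation}\label{eq:flat}
(I-\Pi)\delta^k=O(G_k^2).
\end{equation}

\medskip
\textbf{Step 4: The block averages.}
For an arc $e=(B,B')$, let $F^k_e=\int_{\{B(d)=B\}}L^k(d,B')\db$ be the mass that crosses it. By \eqref{eq:slaved}, the weights \eqref{eq:weights} sum to $1+O(G_k)$. Therefore
\begin{equation}\label{eq:flow}
F^k_e=\begin{cases}\rho_B\,m_e\exp(-\ip{n_e}{z^k})+O(G_k^2)&\text{if $e$ is tied},\\ O(G_k^2)&\text{otherwise}.\end{cases}
\end{equation}
Since $L^\infty(d,B)=\one\{B(d)=B\}$, every block $B$ satisfies
\[
\sum_{h\in B}a_h(r^k_h-\rho_h)=\sum_{e\text{ entering }B}F^k_e-\sum_{e\text{ leaving }B}F^k_e .
\]
Divide by $\rho_B\,a(B)$. The left side becomes the value on $B$ of $\Pi(\exp(\delta^k)-1)$, which is $\Pi\delta^k+O(G_k^2)$. Both ends of a tied arc have the same load, so \eqref{eq:flow} gives
\begin{equation}\label{eq:descent}
z^{k+1}-z^k=\Pi\delta^k=\sum_{e\text{ tied}}m_e\exp(-\ip{n_e}{z^k})\,n_e+O(G_k^2)=-\nabla G(z^k)+O(G_k^2).
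\end{equation}

\medskip
\textbf{Step 5: Conclusion.}
By \eqref{eq:descent}, Lemma~\ref{lem:descent} applies to $z^k$ in the range of $\Pi$. It gives $kG_k\to V$ and $k\Pi\delta^k\to w^*$. Together with \eqref{eq:flat}, this shows that $k\delta^k\to w^*$, which is (ii). Since $x^k=z^k+O(1)$, the expansion of $z^k$ in the lemma gives (iv).

Because $a_hT^k=L^k/r^k_h$, the quantity in (iii) equals
\[
(1+o(1))\sum_{e=(B,B')}\frac{F^k_e}{\rho_{B'}},
\]
where the sum is over all arcs. By \eqref{eq:flow} this is $(1+o(1))G_k$, which proves (iii).

Finally, suppose that $\CI=1$, so that $S(d)=\{f(d)\}$. Apply \eqref{eq:error} to $L^k$, and split each integral according to whether $h=f(d)$. When $h\ne f(d)$, the factor $1-L^k(d,h)$ tends to one uniformly. These terms contribute $(1+o(1))G_k$, as in (iii). When $h=f(d)$, the factor $L^k(d,h)$ tends to one uniformly, and $1-L^k(d,h)=\sum_{g\ne h}L^k(d,g)$. These terms contribute
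\[
(1+o(1))\sum_{e=(B,B')}\frac{F^k_e}{\rho_B}=(1+o(1))\,G_k .
\]
Hence $1-\TI_k=(2+o(1))G_k=(2V+o(1))/k$, which is (i).
\end{proof}

\end{document}
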